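# Conditional Swap Regret with Bandit Feedback Is Polynomial in the History Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-gram conditional swap regret of Mohri and Yang compares a player with every rule that modifies its current action as a function of its last $k$ actions. For $N$ actions and $T$ rounds against an oblivious adversary, they obtained regret $O(\sqrt{N^kT\log N})$ with full information and $O(\sqrt{N^{k+1}T\log N})$ with bandit feedback. We show that bandit feedback alone suffices for expected regret $\widetilde O(N^{7/4}\sqrt{kT})$, and for $O(N^3\sqrt{kT\log N})$ with no logarithm of $T$. This rate cannot be reached by paying for each change of action, since bandits with switching costs have regret $\widetilde\Omega(T^{2/3})$. Our algorithm changes action often, at random times that a comparator cannot exploit. We also prove a bandit lower bound of $\Omega(k^{1/8}\sqrt T)$. For fixed $N$, the minimax bandit regret is therefore $k^{\Theta(1)}\sqrt T$.

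## 1 Introduction

In on-line learning, a player repeatedly selects one of $N$ actions and is judged against a class of modifications of its own play. External regret uses constant modifications, and swap regret [3] uses all maps from actions to actions. Mohri and Yang [12] introduced *conditional swap regret*, in which a modification may also read the previous $k-1$ actions. Their main result is a full-information algorithm with regret $O(\sqrt{N^kT\log N})$, and their bandit bound has a further factor $\sqrt N$.

To our knowledge, later work has not removed this exponential dependence on $k$. The bounds for transductive regret [13] cover more general finite-state modifications, but they grow with the number of transitions, which is $N^k$ for $k$-grams. The reductions of [5, 15] greatly improve the dependence of swap regret on the number of actions, but give up the $\sqrt T$ rate.

There is reason to expect better, because the player chooses which histories occur. An investor who holds each asset for at least $k$ days produces at most $kN^2$ distinct $k$-grams. However, a comparator that sees a recent trade also learns *when* it happened. If trades take place on Mondays, the comparator knows the day of the week and can exploit any weekly pattern in prices.

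One could concede the $k$ rounds after each trade and keep trades rare, using batching [2] or low-switching methods [1]. With bandit feedback this cannot give a $\sqrt T$ rate, as regret plus the number of switches is $\widetilde\Omega(T^{2/3})$ in the worst case [6].

We instead run a bigram algorithm at the times of a renewal process, and prove that its guarantee holds at every lag after those times. The actions form an adaptively changing Markov chain that may mix arbitrarily slowly, so the proof needs two ingredients. The first is a bandit algorithm whose every update is multiplicatively small (Section 3). The second is a perturbation bound for Markov chains that does not involve the mixing time. Section 4 combines them into the main result, Theorem 2, and Section 5 gives the lower bound.

## 2 Learning set-up and model

Let $\mathcal N=\{1,\dots,N\}$, with $N\ge2$ and $2\le k\le T$. As in [12], the adversary is oblivious: it fixes $f^1,\dots,f^T\colon\mathcal N\to[0,1]$ in advance. At round $t$, the player draws $a_t$ and observes only $f^t(a_t)$. We set $a_t=1$ for $t\le0$ and $f^t=0$ for $t>T$. With $\mathcal C_k=\{\varphi\colon\mathcal N^k\to\mathcal N\}$, define

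$$\mathrm{Reg}_{\mathcal C_k}(\mathcal A,T)=\max_{\varphi\in\mathcal C_k}\sum_{t=1}^T\Big[f^t(a_t)-f^t\big(\varphi(a_t,a_{t-1},\dots,a_{t-k+1})\big)\Big].$$

We bound the expectation of this maximum, so $\varphi$ is chosen after the play is seen. The definition in [12] averages each summand over the distribution $p^t$ of the current action. Theorems 2 and 3 hold for both definitions (see Remark 1 and Appendix 8).

We use the standard fact that if $\mathbb E e^{\theta X_\varphi}\le B$ for some $\theta>0$ and all $\varphi$ in a finite set $\Phi$, then

$$\mathbb E\max_{\varphi\in\Phi}X_\varphi\le\theta^{-1}\log(B|\Phi|).\tag{1}$$

Note that $\log|\mathcal C_2|=N^2\log N$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. All implied constants are absolute.

**Definition 1.** A stochastic matrix $P'$ is a *$\beta$-perturbation* of $P$ if they agree outside one row $o$, and $P'(o,j)\propto P(o,j)e^{\beta\Delta_j}$ for some $\Delta\in[-1,1]^N$.

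Differentiating in $\beta$ shows that $\|P'(o,\cdot)-P(o,\cdot)\|_1\le2\beta$.

## 3 Bigram Scenario

We start with $k=2$. In this section the steps are $n=1,\dots,M$, the losses are $\ell_n$, and the actions are $y_n$, with $y_0=1$.

The algorithm uses the fixed-point construction of [3, 12] and the implicit exploration estimator of [10, 14]. A single estimate can be large, so we place estimates in queues and release them gradually. The use of the Markov chain tree theorem to obtain stability follows [4].

**Theorem 1.** *For $0<\eta\le1/216$, there is a bandit algorithm $\mathcal B$ that maintains a stochastic matrix $P$, draws $y_n\sim P(y_{n-1},\cdot)$, and then replaces $P$ by a $2\eta$-perturbation of it, such that for every $M$,*

$$\mathbb E\,\mathrm{Reg}_{\mathcal C_2}(\mathcal B,M)=O\big(\eta^{-1}N^2\log N+\eta NM\big).$$

*Proof.* Let $\gamma=216\eta$. The algorithm has three steps.

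1. Initialize losses $L_{ijm}=0$ and queues $q_{ijm}=0$ for $i,j,m\in\mathcal N$. At all times, $Q^i$ is the stochastic matrix with $Q^i(j,m)\propto e^{-\eta L_{ijm}}$, and $P(i,\cdot)$ is its stationary distribution.
2. At step $n$, let $i=y_{n-1}$ and $p=P(i,\cdot)$. Draw $y_n\sim p$ and set $\hat\ell_n(m)=\ell_n(m)1\{y_n=m\}/(p_m+\gamma)$.
3. For all $j,m$, add $x_{jm}=p_j\hat\ell_n(m)$ to $q_{ijm}$. Then move the amount $r_{jm}=\min\{q_{ijm},2p_j\}$ from $q_{ijm}$ to $L_{ijm}$.

*Stability.* Each $Q^i(j,m)$ changes by a factor in $[e^{-2\eta p_j},e^{2\eta p_j}]$. The tree theorem states that $P(i,m)$ is proportional to the sum, over spanning trees directed toward $m$, of $\prod_{j\ne m}Q^i(j,\mathrm{parent}(j))$. Each product changes by a factor in $[e^{-2\eta},e^{2\eta}]$, so the update is a $2\eta$-perturbation.

*Cost of the queues.* Let $b=12\eta$ and $\chi(q)=(e^{bq}-1-bq)/b\ge0$. Fix a step and a pair $(j,m)$, and condition on the past. Write $w,w'$ for $Q^i(j,m)$ before and after the step, $q,q'$ for the queue before and after it, and $x,r$ for $x_{jm},r_{jm}$. Put $z=x-2p_j$ and $G=e^{bq}-1$. Then $q'=(q+z)_+$, $bx\le1/18$, and

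$$\mathbb Ex\le p_j,\qquad \mathbb Ez\le-p_j,\qquad \mathbb Ez^2\le\frac{9p_j^2}{p_m+\gamma}\le\frac{p_j}{2b}.$$

Since $\chi(q')\le\chi(q+z)\le\chi(q)+Gz+(1+G)bz^2$, we get

$$\mathbb E[\chi(q')-\chi(q)]\le-\tfrac12Gp_j+108\eta p_j^2/p_m.$$

Let $\Psi(q)=\chi(q)-q$. We have $|w'-w|\le3\eta p_jw$ and $|\Psi(q')|\le(e^{bq'}-1)/b\le2G/b+2x$. Hence

$$\mathbb E[(w'-w)\Psi(q')]\le\tfrac12wGp_j+6\eta wp_j^2.$$

Using $x-r=q'-q$, we obtain

$$\mathbb E\big[w(x-r)+w'\Psi(q')-w\Psi(q)\big]=\mathbb E\big[w(\chi(q')-\chi(q))+(w'-w)\Psi(q')\big]\le114\eta\,\frac{wp_j^2}{p_m}.$$

Stationarity gives $\sum_{j,m}Q^i(j,m)p_j^2/p_m\le N$. The potential $\sum_{i,j,m}Q^i(j,m)\Psi(q_{ijm})$ starts at $0$ and stays above $-N^2/b$, because $\Psi\ge-1/b$. Summing over steps yields

$$\mathbb E\sum_n\sum_{j,m}Q^i(j,m)(x_{jm}-r_{jm})\le114\eta NM+N^2/b.\tag{2}$$

*Regret.* By stationarity, $\sum_{j,m}Q^i(j,m)x_{jm}=p\cdot\hat\ell_n$, whose conditional mean is at least $p\cdot\ell_n-\gamma N$. Let $\pi_n^\varphi$ be the law of $\varphi(y_n,y_{n-1})$ given the past, and let $\hat L(\varphi)=\sum_n\pi^\varphi_n\cdot\hat\ell_n$. The queues are nonnegative, so the final losses satisfy $\sum_{i,j}L_{ij\varphi(j,i)}\le\hat L(\varphi)$. The second-order bound for exponential weights, applied to each $(i,j)$ with $0\le r_{jm}\le 2p_j$, gives

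$$\sum_n\sum_{j,m}Q^i(j,m)r_{jm}\le\min_\varphi\hat L(\varphi)+\eta^{-1}N^2\log N+2\eta M.$$

Together with (2), this shows that

$$\mathbb E\sum_n\ell_n(y_n)\le\mathbb E\min_\varphi\hat L(\varphi)+O(\eta^{-1}N^2\log N+\eta NM).\tag{3}$$

Finally, let $v=\gamma\pi_n^\varphi(y_n)\ell_n(y_n)/p_{y_n}$. As in [14], $\gamma\pi_n^\varphi\cdot\hat\ell_n\le v/(1+v)\le\log(1+v)$. Thus $\exp(\gamma\pi_n^\varphi\cdot(\hat\ell_n-\ell_n))$ has conditional mean at most $1$, and (1) gives

$$\mathbb E\max_\varphi\Big[\hat L(\varphi)-\sum_n\pi_n^\varphi\cdot\ell_n\Big]\le\gamma^{-1}N^2\log N.$$

Hoeffding's lemma and (1) also give

$$\mathbb E\max_\varphi\sum_n\big[\pi_n^\varphi\cdot\ell_n-\ell_n(\varphi(y_n,y_{n-1}))\big]\le\eta^{-1}N^2\log N+\eta M/8.$$

Combining these two bounds with (3) completes the proof. $\square$

## 4 $k$-gram Scenario

**Theorem 2.** *There is a bandit algorithm $\mathcal A$ such that, against every oblivious adversary,*

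$$\mathbb E\,\mathrm{Reg}_{\mathcal C_k}(\mathcal A,T)=O\Big(\min\big\{N^{7/4}\log^{3/2}(NT),\,N^3\big\}\sqrt{kT\log N}\Big).$$

The same guarantee holds a fortiori with full information. The exponent $7/4$ of $N$ is below that of the bandit bound of [12] for all $k\ge3$, and below that of their full-information bound for all $k\ge4$.

The proof relies on the following lemma, proved in Appendix 7. For a stochastic matrix $P$, let $A=(I+P)/2$, $D_0(P)=I$, and $D_u(P)=A^u-A^{u-1}$ for $u\ge1$.

**Lemma 1.** *Let $\kappa=C_0\min\{N^{3/2}\log^3(NT),N^4\}$, where $C_0\ge1$ is a sufficiently large absolute constant. For every $N\times N$ stochastic matrix $P$, every $\beta$-perturbation $P'$ of $P$, and every $i$,*

$$\sum_{u=0}^T\|D_u(P)(i,\cdot)\|_1\le\kappa,\qquad\sum_{u=0}^T\|D_u(P')(i,\cdot)-D_u(P)(i,\cdot)\|_1\le\kappa\beta.$$

*Proof of Theorem 2.* Set

$$M=\lfloor T/k\rfloor,\qquad\rho=N\sqrt{\kappa M\log N},\qquad\eta=\frac{\rho}{\kappa M}.$$

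Then $\eta^{-1}N^2\log N=\kappa\eta M=\rho$, and our goal is the bound $O(k\rho)$. We may assume $\eta\kappa\le1/216$, since otherwise $k\rho=\Omega(T)$ and any algorithm will do. The algorithm has three steps.

1. Draw times $0=\tau_0<\tau_1<\cdots$ with independent gaps. Each gap has the law $\nu$ of $k-1$ plus a geometric variable on $\{1,2,\dots\}$ with parameter $1/(2k)$. Also draw independent fair bits $\xi_n$, and call $\tau_n$ *active* if $\xi_n=1$.
2. At an active time $\tau_n$, obtain the next action $y_n$ from $\mathcal B$, play it, and return $f^{\tau_n}(y_n)$ to $\mathcal B$.
3. In every other round, repeat the previous action. If $\xi_n=0$, set $y_n=y_{n-1}$.

Since $\tau_{M+1}>T$, only $n\le M$ matters. For the analysis we let the process continue past $T$ with zero losses. Let $\mathcal F_n$ be the history through time $\tau_n$, and let $P_n$ be the matrix of $\mathcal B$ just after that time. For $\varphi\in\mathcal C_2$ and a lag $s\ge0$, define

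$$g_t^\varphi(i,j)=f^t(j)-f^t(\varphi(j,i)),\qquad Y_s(\varphi)=\sum_{n=1}^M\xi_n\,g^\varphi_{\tau_n+s}(y_{n-1},y_n).$$

Given all the times and bits, $\mathcal B$ faces a fixed sequence of at most $M$ losses. As $\kappa\ge N$, Theorem 1 gives $\mathbb E\max_\varphi Y_0(\varphi)=O(\rho)$. The main step is to extend this to all lags by showing that

$$\mathbb E\max_\varphi\,[Y_s(\varphi)-Y_0(\varphi)]\le30(1+s/k)\rho.\tag{4}$$

*Smoothness of the clock.* Let $U(x)=\sum_{u\ge1}\nu^{*u}(x)$ be the probability that $x\in\{\tau_1,\tau_2,\dots\}$. A round $x\ge k$ belongs to this set with conditional probability $1/(2k)$ if none of the preceding $k-1$ rounds does, and with probability $0$ otherwise. So for all integers $x$,

$$U(x)=\frac1{2k}\Big(1\{x\ge k\}-\sum_{l=1}^{k-1}U(x-l)\Big).$$

Taking differences shows that each partial sum $v=\sum_{x\le x_0}|U(x)-U(x-1)|$ satisfies $v\le1/(2k)+v/2$. Thus $U$ has total variation at most $1/k$. The function $U_{u,r}=\sum_{l=u}^r\nu^{*l}$ equals $\nu^{*(u-1)}*U-\nu^{*r}*U$, and therefore

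$$\sum_x|U_{u,r}(x-s)-U_{u,r}(x)|\le2s/k.\tag{5}$$

*The process with a frozen matrix.* Fix $\varphi$ and $s$, and drop the superscript on $g$. Let $d_n=\xi_n(g_{\tau_n+s}-g_{\tau_n})(y_{n-1},y_n)$, so that $|d_n|\le2$. Let $V_r(t,i;P)$ be the expected sum of the next $r$ such terms, starting from $\tau_n=t$ and $y_n=i$, if the matrix were frozen at $P$. In the frozen process the actions follow $A=(I+P)/2$, independently of the gaps. Hence $V_r(t,\cdot\,;P)=\sum_{u=1}^rA^{u-1}b_u$, where

$$b_u(i)=\frac12\sum_jP(i,j)\sum_x\nu^{*u}(x)\,(g_{t+x+s}-g_{t+x})(i,j).$$

Summation by parts gives

$$V_r(t,\cdot\,;P)=\sum_{u=1}^rD_{u-1}(P)B_u,\qquad B_u=\sum_{l=u}^rb_l.$$

By (5), $B_u(i)$ is an average under $P(i,\cdot)$ of numbers that lie in $[-s/k,s/k]$ and do not depend on $P$. A $\beta$-perturbation therefore changes it by at most $2\beta s/k$. Put $K=\kappa(1+s/k)$. For $r\le M$ and any $2\eta$-perturbation $P'$ of $P$, Lemma 1 now yields

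$$|V_r(t,i;P)|\le K,\qquad|V_r(t,i;P')-V_r(t,i;P)|\le6K\eta.\tag{6}$$

*The actual process.* We use a perturbed test function, as in stochastic averaging [11]. Let $V^{(n)}=V_{M-n}(\tau_n,y_n;P_n)$. Given $\mathcal F_n$, the next time, bit and action have the same law as in the process frozen at $P_n$. Consequently,

$$\mathbb E\big[d_{n+1}+V_{M-n-1}(\tau_{n+1},y_{n+1};P_n)\mid\mathcal F_n\big]=V^{(n)}.$$

By (6) and the stability in Theorem 1, $\mathbb E[d_{n+1}+V^{(n+1)}\mid\mathcal F_n]\le V^{(n)}+6K\eta$.

Set $\theta=\eta/(1+s/k)$, so that $\theta K\le1/2$, and define

$$Z_n=e^{\theta(d_1+\dots+d_n)}\big(1+\theta V^{(n)}\big).$$

For $|d|\le2$ and $|V|\le K$, we have $e^{\theta d}(1+\theta V)\le1+\theta(d+V)+8\theta^2K$. Since $\theta\le\eta$ and $1+\theta V^{(n)}\ge1/2$, it follows that

$$\mathbb E[Z_{n+1}\mid\mathcal F_n]\le(1+28\theta K\eta)Z_n.$$

As $Z_0\le2$ and $V^{(M)}=0$, we get $\mathbb Ee^{\theta(Y_s(\varphi)-Y_0(\varphi))}\le2e^{28\theta K\eta M}$. Inequality (1) then proves (4).

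*From lags to $k$-grams.* Let $H_n$ be the time from $\tau_n$ to the next active time. It is independent of $\mathcal F_n$ and is the sum of a geometric number of gaps, that number having mean $2$. Thus $\mathbb EH_n^4=O(k^4)$, and

$$w_s:=\mathbb P(H_n>s)=O\big((1+s/k)^{-4}\big).$$

Consider a round $t=\tau_n+s$ with $\xi_n=1$ and $0\le s<H_n$. All gaps are at least $k$, so the $k$-gram at $t$ consists of $\min\{s+1,k\}$ copies of $y_n$, completed by copies of $y_{n-1}$. For fixed $s$, any map in $\mathcal C_k$ therefore acts on these rounds as a map in $\mathcal C_2$. This gives

$$\mathrm{Reg}_{\mathcal C_k}(\mathcal A,T)\le H_0+\sum_{s\ge0}\max_{\varphi\in\mathcal C_2}X_s(\varphi),\qquad X_s(\varphi)=\sum_{n=1}^M\xi_n1\{H_n>s\}\,g^\varphi_{\tau_n+s}(y_{n-1},y_n).$$

We can write $X_s(\varphi)-w_sY_s(\varphi)=\sum_{i,j}E_{ij\varphi(j,i)}$, where

$$E_{ijm}=\sum_{n=1}^M\xi_n1\{y_{n-1}=i,\,y_n=j\}\big(1\{H_n>s\}-w_s\big)\big(f^{\tau_n+s}(j)-f^{\tau_n+s}(m)\big).$$

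The terms of this sum are orthogonal. Indeed, term $n'$ has mean zero given $\mathcal F_{n'}$ and vanishes unless $\xi_{n'}=1$, in which case $\mathcal F_{n'}$ determines all earlier terms. Hence $\sum_{i,j,m}\mathbb EE_{ijm}^2\le NMw_s$. By Cauchy–Schwarz,

$$\mathbb E\max_\varphi\,[X_s(\varphi)-w_sY_s(\varphi)]\le N\sqrt{NMw_s}=O(\rho\sqrt{w_s}).$$

Combining this with (4) and the bound on $Y_0$, we conclude that

$$\mathbb E\,\mathrm{Reg}_{\mathcal C_k}(\mathcal A,T)\le O(k)+O(\rho)\sum_{s\ge0}\big(\sqrt{w_s}+w_s(1+s/k)\big)=O(k\rho).\qquad\square$$

**Remark 1.** *At most $kN^2$ distinct $k$-grams have positive probability under $\mathcal A$, so at most $N^{kN^2}$ maps need to be considered. For each map, averaging over $a_t\sim p^t$ as in [12] changes the regret by a martingale with increments bounded by $2$. By Hoeffding's lemma and (1), the two definitions differ in expectation by $O(N\sqrt{kT\log N})$.*

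**Remark 2.** *Each active time requires one stationary distribution. The total cost is $O(T+N^3T/k)$ arithmetic operations and $O(N^3)$ stored numbers, compared with $O(N^{k+1}T)$ operations in [12].*

## 5 Lower Bound

With bandit feedback, some power of $k$ must multiply $\sqrt T$, however long the horizon.

**Theorem 3.** *For all $N\ge2$ and $T\ge k\ge2$, every bandit algorithm $\mathcal A$ has $\mathbb E\,\mathrm{Reg}_{\mathcal C_k}(\mathcal A,T)=\Omega(k^{1/8}\sqrt T)$ on some oblivious loss sequence.*

As in [6], we hide a slightly better action behind correlated noise. Our noise masks all action patterns of short period, while patterns of long period create many histories for the comparator to exploit. The proof is in Appendix 8.

## 6 Conclusion

Against an oblivious adversary, conditioning swaps on $k$ actions has only a polynomial cost in $k$, even when the player sees only its own loss and must keep the $\sqrt T$ rate. For fixed $N$, the minimax bandit regret lies between $k^{1/8}\sqrt T$ and $k^{1/2}\sqrt T$ up to constants. We have not determined the exact exponent of $k$ or of $N$. Our argument uses obliviousness and makes no claim about adaptive adversaries.

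# Appendix

## 7 Proof of Lemma 1

We bound the resolvent of $P$, extend the bound to complex perturbations of one row, and then pass to powers. Studying a stochastic matrix through a polygon in the complex plane is an idea of Dmitriev and Dynkin [7], who used it to locate eigenvalues. Set

$$\epsilon=\frac1{70N},\qquad\vartheta=\frac1{40\sqrt N},\qquad\Lambda=\{\lambda\in\mathbb C\setminus\{1\}:|\lambda+1|\ge2-\epsilon|\lambda-1|\}.$$

For $v\in\mathbb C^N$, let $h_v(\alpha)=\max\{0,\max_j\mathrm{Re}(e^{-\mathrm i\alpha}v_j)\}$. This is the support function of the convex hull of $0,v_1,\dots,v_N$. Unmarked integrals are over $\alpha\in[0,2\pi]$.

**Lemma 2.** *For $\lambda\in\Lambda$ and $v\in\mathbb C^N$, we have $\int(h_{\lambda v}-h_v)_+\ge|\lambda-1|\,\|v\|/(20N)$.*

*Proof.* Assume $v\ne0$. Write $J$ for the integral, $\delta=|\lambda-1|$, $R=\|v\|$, and $S=\int h_v\in[2R,2\pi R]$. Since $\int h_{\lambda v}=|\lambda|S$, we have $J\ge(|\lambda|-1)S$. If $|\lambda|\ge3$, this is at least $\delta R$. We may thus assume $|\lambda|\le3$, which gives $(|\lambda|^2-1)S\le4J$.

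Let $v(\alpha)\in\{0,v_1,\dots,v_N\}$ attain $h_v(\alpha)$, and put $\psi_0(\alpha)=\mathrm{Re}\big((\lambda-1)e^{-\mathrm i\alpha}v(\alpha)\big)$. Then $\psi_0\le h_{\lambda v}-h_v$. Almost everywhere, $e^{-\mathrm i\alpha}v(\alpha)=h_v+\mathrm ih_v'$, so $\int\psi_0=\mathrm{Re}(\lambda-1)S$. Moreover,

$$-2\,\mathrm{Re}(\lambda-1)=(|\lambda|^2-1)-(|\lambda+1|^2-4)\le|\lambda|^2-1+4\epsilon\delta.$$

Therefore

$$\int|\psi_0|\le2J-\mathrm{Re}(\lambda-1)S\le4J+4\pi\epsilon\delta R.$$

On the arc of length $2$ centered at the argument of a largest entry of $v$, we have $|v(\alpha)|\ge h_v(\alpha)\ge R/2$. This arc splits into at most $N$ intervals on which $v(\alpha)$ is constant. The integral of $|\cos|$ over any interval of length $l\le2$ is at least $2(1-\cos(l/2))\ge l^2/5$. By Cauchy–Schwarz, $\int|\psi_0|\ge2\delta R/(5N)$. Hence $J\ge\delta R\,(1/(10N)-\pi\epsilon)\ge\delta R/(20N)$. $\square$

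Fix a stochastic matrix $P$, a row $o$, and $\Delta\in[-1,1]^N$. For $\theta$ real, or complex with $|\theta|\le\vartheta$, let $w_j=P(o,j)e^{\theta\Delta_j}$. Let $P_\theta$ be $P$ with row $o$ replaced by $w/\sum_jw_j$.

**Lemma 3.** *For $\lambda\in\Lambda$ and $|\theta|\le\vartheta$, the matrix $\lambda I-P_\theta$ is invertible, and*

$$\|(\lambda-1)(\lambda I-P_\theta)^{-1}\|\le K_1:=40\pi N/\sin\vartheta=O(N^{3/2}).$$

*Proof.* Let $\delta=|\lambda-1|$. Suppose first that $\tilde P$ is any stochastic matrix and $(\lambda I-\tilde P)v=(\lambda-1)f$. The entries of $\tilde Pv$ lie in the convex hull of those of $v$, so $h_{\lambda v}\le h_v+\delta\|f\|$. Lemma 2 gives

$$\|v\|\le40\pi N\|f\|.\tag{7}$$

In particular, $\lambda I-\tilde P$ is invertible.

Let $P^{(j)}$ be $P$ with row $o$ replaced by the point mass at $j$, and let $\phi=(\lambda-1)(\lambda I-P^{(o)})^{-1}e_o$. Then $\phi_o=1$ and $\lambda\phi_l=(P\phi)_l$ for $l\ne o$. Every solution of these $N-1$ homogeneous equations is a multiple of $\phi$. Put $c_j=\lambda-\phi_j$ and

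$$\mathcal I=\{\alpha:\mathrm{Re}(e^{-\mathrm i\alpha}c_j)>0\text{ for all }j\}.$$

We claim that $\mathcal I$ is an open arc of length at least $4\vartheta$. Let $\psi=h_{\lambda\phi}-h_\phi$. For $l\neq o$, the point $\lambda\phi_l$ lies in the hull of the entries of $\phi$. So $\psi(\alpha)>0$ forces $\mathrm{Re}(e^{-\mathrm i\alpha}\lambda)>h_\phi(\alpha)$, and hence $\alpha\in\mathcal I$. By Lemma 2, $\mathcal I$ is nonempty, and it is an arc because it is an intersection of open half-circles.

With $\omega=\arg\lambda$, we have

$$\psi(\alpha)=|\lambda|h_\phi(\alpha-\omega)-h_\phi(\alpha),\qquad|\omega|\le\pi\delta,\qquad\big||\lambda|-1\big|\le\delta.$$

The function $h_\phi$ is $\|\phi\|$-Lipschitz, and $h_\phi(\alpha)+\|\phi\|\alpha^2/2$ is convex, being a maximum of convex functions. Thus, almost everywhere, $\psi'\le5\delta\|\phi\|$ if $\omega\ge0$, and $\psi'\ge-5\delta\|\phi\|$ if $\omega<0$. Since $\psi\le0$ at both endpoints of $\mathcal I$, either case gives $\int\psi_+\le5\delta\|\phi\|\,|\mathcal I|^2$. Lemma 2 now yields $|\mathcal I|\ge1/(10\sqrt N)=4\vartheta$, as claimed.

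It follows that the argument of every $c_j$ is within $\pi/2-2\vartheta$ of the midpoint of $\mathcal I$. Each nonzero $w_j$ has $|\arg w_j|\le\vartheta$, so

$$\Big|\sum_jw_jc_j\Big|\ge\sin\vartheta\sum_j|w_jc_j|>0.\tag{8}$$

Given $f$, define

$$v^{(j)}=(\lambda-1)(\lambda I-P^{(j)})^{-1}f,\qquad v=\frac{\sum_jw_jc_jv^{(j)}}{\sum_jw_jc_j}.$$

By (7) and (8), $\|v\|\le K_1\|f\|$. It remains to check that $(\lambda I-P_\theta)v=(\lambda-1)f$. The rows other than $o$ hold because they hold for every $v^{(j)}$. They also imply that $v-v^{(j)}=(v_o-v^{(j)}_o)\phi$. Since $\lambda v_o^{(j)}-v_j^{(j)}=(\lambda-1)f_o$, we get

$$\sum_jw_j\big(\lambda v_o-v_j-(\lambda-1)f_o\big)=\sum_jw_jc_j\big(v_o-v_o^{(j)}\big)=0,$$

which is row $o$. The system is solvable for every $f$, so the matrix is invertible. $\square$

*Proof of Lemma 1.* We have $P'=P_\beta$ and $P_{\theta+\theta'}=(P_\theta)_{\theta'}$. By integration over $\theta\in[0,\beta]$, it suffices to bound, uniformly in $P$, $o$ and $\Delta$, the two sums

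$$\sum_{u=1}^T\|D_u(P)(i,\cdot)\|_1\quad\text{and}\quad\sum_{u=1}^T\|\dot D_u(i,\cdot)\|_1,\qquad\text{where }\dot D_u=\partial_\theta D_u(P_\theta)\big|_{\theta=0}.\tag{9}$$

Let $A_{a,\theta}=I+a(P_\theta-I)$ for complex $a,\theta$ with $|2a-1|\le\epsilon$ and $|\theta|\le\vartheta$. For $|\mu|>1$, put $\lambda=1+(\mu-1)/a$. Then $\lambda+1=2\mu+(1-2a)(\lambda-1)$, so $\lambda\in\Lambda$. Since $\mu I-A_{a,\theta}=a(\lambda I-P_\theta)$, Lemma 3 gives

$$\|(\mu-1)(\mu I-A_{a,\theta})^{-1}\|\le K_1.\tag{10}$$

*The bound $O(N^{3/2}\log^3(NT))$.* Cauchy's formula on the circle $|\mu|=1+1/u$ shows that $\|A_{a,\theta}^u\|\le B:=4K_1T$ for $1\le u\le T$. For $f\in[-1,1]^N$, let

$$F(x,y)=\big(A^u_{(1+\epsilon x)/2,\ \vartheta y}\,f\big)_i.$$

This function is holomorphic and bounded by $B$ on the unit bidisc, so its Taylor coefficients have modulus at most $B$. It is bounded by $1$ on $[-1,1]^2$, where the matrix is stochastic. Truncating its series at degree $d=\lceil\log_2(4B)\rceil$ in each variable gives a polynomial bounded by $1+4B2^{-d}\le2$ on $[-\frac12,\frac12]^2$.

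Bernstein's inequality states that $|q'(0)|\le2d\max_{[-1/2,1/2]}|q|$ for every polynomial $q$ of degree at most $d$. Applying it once, and then in both variables, gives $|\partial_xF(0,0)|\le4d$ and $|\partial_x\partial_yF(0,0)|\le8d^2$. Since $\partial_xF(0,y)=\epsilon u\,(D_u(P_{\vartheta y})f)_i$, we obtain

$$\|D_u(P)\|\le\frac{4d}{\epsilon u},\qquad\|\dot D_u\|\le\frac{8d^2}{\epsilon\vartheta u}.$$

As $d=O(\log(NT))$, summing over $u$ bounds both sums in (9) by $O(N^{3/2}\log^3(NT))$.

*The bound $O(N^4)$.* For $|z|<1$, let

$$\Gamma_\theta(z)=\sum_{u\ge0}D_u(P_\theta)z^u=(1-z)(I-zA_{1/2,\theta})^{-1}.$$

By (10), $\|\Gamma_\theta(z)\|\le K_1$. By Cauchy's estimate in $\theta$, every entry $r(z)=\sum_ur_uz^u$ of $\Gamma_0$ or of $\partial_\theta\Gamma_\theta|_{\theta=0}$ is bounded by $K_1/\vartheta=O(N^2)$ on the disc. Each such entry is a ratio of polynomials of degree at most $2N$, and by boundedness has no pole in the closed disc. Hardy's inequality [8], applied to $r'$, and Spijker's lemma [16] state respectively that

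$$\sum_{u\ge1}|r_u|\le\frac12\int_{|z|=1}|r'(z)|\,|dz|,\qquad\int_{|z|=1}|r'(z)|\,|dz|\le2\pi\deg(r)\max_{|z|=1}|r(z)|.$$

Each entry thus contributes $O(N^3)$ to (9), and a row has $N$ entries. $\square$

## 8 Proof of Theorem 3

Let $R$ be the supremum of the expected regret of $\mathcal A$ over oblivious sequences. We use only comparators that depend on the history $(a_{t-1},\dots,a_{t-k+1})$ and ignore $a_t$. Against this subclass, the two definitions of regret have the same expectation. Let $n_c$ be the number of rounds with history $c$, and let $Z=\sum_c\sqrt{n_c}\ge\sqrt T$.

*The losses.* Divide time into blocks of length $m=\lfloor k/2\rfloor$. Let $T'=m(\lfloor T/m\rfloor-1)\ge T/3$ and $\bar p=\lfloor\sqrt m\rfloor$. Independently in each block, set

$$W_t=G_t+\sum_{p=1}^{\bar p}\sigma_pG_{p,\,t\bmod p},\qquad\sigma_p^2=\frac1{2\sqrt{p\bar p}},$$

where the $G$'s are independent standard Gaussians. Then $\mathrm{Var}\,W_t\le2$. Let $\zeta_{t,i}$ be independent fair bits, and let $\varepsilon\in(0,1]$ be fixed later. For $j\in\{0,1,2\}$, let $\mathbb P_j$ be the law of the play under the losses

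$$f^t(i)=\frac12\,\mathrm{clip}_{[0,1]}\Big(\frac12+\frac{W_t-\varepsilon1\{i=j,\ t\le T'\}}{20}\Big)+\frac12\zeta_{t,i}.$$

Under $\mathbb P_0$, no action is favored.

*Many histories cause regret.* Consider the comparator that picks the better of actions $1$ and $2$ for each history. Under $\mathbb P_0$, the player's expected loss equals that of either fixed action, so

$$R\ge\frac12\,\mathbb E_0\sum_c\Big|\sum_{t\text{ with history }c}\big(f^t(1)-f^t(2)\big)\Big|.$$

In each round, at least one of $\zeta_{t,1},\zeta_{t,2}$ belongs to an unplayed action. Given $W$, the player's randomness and the bits of the played actions, the other bits are independent and fair. Khintchine's inequality [9] states that a sum of $n$ independent signs has mean absolute value at least $\sqrt{n/2}$. By symmetry, adding a constant cannot decrease this value. The inner sum thus has conditional mean absolute value at least $\frac14\sqrt{n_c/2}$, which gives

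$$\mathbb E_0Z\le12R.\tag{11}$$

*Few histories force short periods.* For $p\le\bar p$, let $S_p$ count the blocks within $[1,T']$ whose word of actions has least period at least $p$. The history of each round in the next block contains this whole word. If two of these rounds, at distance $d$, have the same history, then $d$ is a period of the word. So each history occurs at most $\lceil m/p\rceil\le2m/p$ times in the next block. We thus have $mS_p$ rounds among which each history occurs at most $2mS_p/p$ times. This gives $Z\ge\sqrt{pmS_p/2}$, that is, $S_p\le2Z^2/(pm)$.

*Short periods reveal little.* Choose $j\in\{1,2\}$ such that the event $\mathcal E$ that $j$ is played at most $T'/2$ times in $[1,T']$ has $\mathbb P_0(\mathcal E)\ge1/2$. Let $x_t=1\{a_t=j\}$ for $t\le T'$, and let $\Sigma$ be the covariance of $(W_t)_{t\le T'}$.

The quantity $x^\top\Sigma^{-1}x$ is the least squared Euclidean norm of an assignment to the $G$'s that makes $W=x$. A block of least period $p\le\bar p$ can be represented using the $G_{p,\cdot}$, at cost at most $p/\sigma_p^2$. Any block can be represented using the $G_t$, at cost at most $m\le4\bar p^2$. A block of least period $p$ therefore costs at most $4\sqrt{\bar p}\,\min\{p,\bar p\}^{3/2}$. Since $p^{3/2}-(p-1)^{3/2}\le\frac32\sqrt p$,

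$$x^\top\Sigma^{-1}x\le6\sqrt{\bar p}\sum_{p\le\bar p}\sqrt p\,S_p\le24Z^2/\sqrt m.$$

Set $J=24(96R)^2/\sqrt m$ and $\varepsilon=1/(4\sqrt J)$. By (11) and $Z\ge\sqrt T$, we have $J\ge1$. By (11) and Markov's inequality, $\mathbb P_0(x^\top\Sigma^{-1}x>J)\le1/8$.

*Change of measure.* Let $O=W$ under $\mathbb P_0$ and $O=W-\varepsilon x$ under $\mathbb P_j$. Up to time $T'$, the feedback in round $t$ is a function of $O_t$ and $\zeta_{t,a_t}$. Write $\Sigma=LL^\top$ with $L$ lower triangular, and put $z=L^{-1}x$. Then $z_t$ is determined before $O_t$ is observed. Given the past, $(L^{-1}O)_t$ is Gaussian with variance $1$, and its mean is $0$ under $\mathbb P_0$ and $-\varepsilon z_t$ under $\mathbb P_j$.

Let $\widetilde{\mathbb P}$ apply this shift only while $\sum_{s\le t}z_s^2\le J$. Then $\mathrm{KL}(\mathbb P_0\|\widetilde{\mathbb P})\le\varepsilon^2J/2$, so by Pinsker's inequality these two laws are within $1/8$ in total variation. Also, $\widetilde{\mathbb P}$ agrees with $\mathbb P_j$ on the event $\{x^\top\Sigma^{-1}x\le J\}$. Hence $\mathbb P_j(\mathcal E)\ge\frac12-\frac18-\frac18=\frac14$.

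Finally, compare the player with the constant action $j$ under $\mathbb P_j$. The bits $\zeta$ contribute zero in expectation. The clipped terms contribute a nonnegative amount in every round, and exactly $\varepsilon/40$ whenever $t\le T'$, $a_t\ne j$ and $|W_t|\le9$. Chebyshev's inequality gives $\mathbb P(|W_t|>9)\le1/40$, so

$$R\ge\frac{\varepsilon}{40}\Big(\frac{T'}8-\frac{T'}{40}\Big)=\Omega\Big(\frac{m^{1/4}T}{R}\Big).$$

Since $m\ge k/3$, this gives $R=\Omega(k^{1/8}\sqrt T)$. $\square$
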